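# On the Rigidity of Nearly Compatible Gaussian Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a Gaussian decoder $p(x|z)$ and a Gaussian encoder $q(z|x)$ can express when they are only approximately compatible. With constant covariances, exact compatibility forces a linear model, yet nonlinear pairs can come arbitrarily close to being compatible. We show that the two regimes are separated by the spectral gap $\gamma$ of the Gibbs chain, which measures how firmly the conditionals determine the joint. If the pair is $\varepsilon$-compatible in KL divergence, then both networks are within mean squared error $C\varepsilon/\gamma^2$ of affine maps with tied weights, and the joint is within KL divergence $C\varepsilon/\gamma^3$ of a Gaussian. The constant $C$ is polynomial in the Lipschitz constants and independent of both dimensions, and $\varepsilon$ need not be small. A Langevin pair attains both exponents. This determines the cost of Gaussian cyclic conditionals: on $n$ independent copies of a smooth non-Gaussian law with a Poincaré inequality, incompatibility $\varepsilon$ takes relaxation time $\Theta((n/\varepsilon)^{1/3})$, whatever the latent dimension. For encoders with learned covariance, we prove that the decoder is within $C\varepsilon/\gamma^3$ of a quadratic map, again with the optimal exponent.

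## 1 Introduction

A variational auto-encoder (VAE) [1] contains two conditional models, a decoder $p(x|z)$ and an encoder $q(z|x)$. Liu et al. [2] asked whether these two alone can define a generative model. They split the question into *compatibility* (some joint has both conditionals) and *determinacy* (only one joint does), and built the CyGen framework on criteria for the two.

Both notions are exact, while a trained pair is compatible only up to an error. For Gaussian conditionals the error changes the picture:

- **Exact compatibility is rigid.** With constant covariances, both mean functions must be affine and the joint must be Gaussian [3, 4]. Liu et al. conclude that deep networks bring no benefit to such a model [2, Sec. 3.1].
- **Approximate compatibility is flexible.** As the noise shrinks, nonlinear Gaussian pairs fit non-Gaussian data with vanishing error. Dai and Wipf [5] show this with learned covariances, and constant ones already suffice for smooth data (Example 4.1).

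This leaves the question: *how nonlinear can a nearly compatible pair be, and what does the nonlinearity cost?* The exact arguments do not answer it. They compare derivatives of the two log-densities, which a KL error does not control. For instance, adding an oscillation $\delta\sin(z_1/\delta)$ to a compatible decoder costs $O(\delta^2)$ in KL and changes its Jacobian by order one.

We show that the cost is paid in determinacy, and we find the exact rate.

**(1)** We prove a dimension-free rigidity theorem. For Lipschitz networks and constant covariances,
$$\text{incompatibility}\;\ge\; c\cdot(\text{spectral gap})^3\cdot(\text{KL divergence to the nearest Gaussian}).$$
Here $c$ depends only on the Lipschitz constants. No log-concavity, density lower bound or smallness condition is assumed, so the bound remains informative when the error grows with the dimension. If the encoder learns its covariance, the decoder is still forced towards a polynomial of degree two.

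**(2)** We show that all these rates are optimal. One Langevin step in each direction attains the cubic law, so no choice of Lipschitz networks, constant covariances or latent dimension improves on it by more than a constant factor. We also derive consequences for the VAE objective, for Metropolis proposals and for causal discovery.

### 1.1 Related work

**Conditional specification.** The exact Gaussian statement goes back to Bhattacharyya [3]. Arnold and Strauss [6] characterize compatible pairs of exponential families. Measuring near-compatibility by KL divergence follows Arnold and Gokhale [7], and Emerson [8] studies the complexity of deciding compatibility. Theorem 2.2 is a stability theorem for Bhattacharyya's characterization.

**Tightness of the ELBO.** The closest work is by Shekhovtsov, Schlesinger and Flach [9]. They deduce from [6] that an exponential-family VAE with a tight evidence lower bound (ELBO) has a generalized linear decoder, and they ask whether a nearly tight one is close to such a model. Their positive result concerns finite spaces. Its error is of order $\varepsilon/\alpha^2$, where $\alpha$ bounds every posterior probability from below, so the constant is at least exponential in the number of latent bits.

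We answer this question for Gaussian decoders, with the spectral gap in place of $\alpha$. Our error counts data misfit as well as posterior mismatch; it is at most theirs when the data follow the model's own marginal. Reizinger et al. [10] analyze the ELBO as the decoder noise vanishes. Premkumar and Lucioni [11] illustrate in a toy model that a Gaussian encoder pushes the decoder towards linearity.

**Markov chain Monte Carlo.** The gap of a two-block Gibbs sampler is given by the maximal correlation [12]. Related functional inequalities govern how well local information determines a distribution [13]. The scaling $n^{-1/3}$ was found for Langevin proposals in [14], and other proposals improve it [15, 16]. These are analyses of given proposals, whereas our lower bound covers all Lipschitz pairs with constant covariances.

**Techniques.** Proving a local estimate and gluing it with a Poincaré inequality is the scheme of geometric rigidity [17]. Our Lemma B.1 is a standard transport computation [18], whose first variation is the Stein operator [19]. The new ingredients are the test field in Appx. C.1 and the recovery of the encoder from a one-sided divergence in Appx. C.3.

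## 2 Approximate Compatibility and Determinacy Theory

**Setup.** Let $x\in\mathbb R^d$, $z\in\mathbb R^k$, and
$$p(\cdot|z)=\mathcal N(f(z),\Gamma),\qquad q(\cdot|x)=\mathcal N\big(g(x),S(x)S(x)^\top\big).$$
We distinguish three types of encoder. Each comes with a class $\mathcal P$ of polynomial maps $\mathbb R^k\to\mathbb R^d$ of degree at most $m$.

| Type | $S(x)$ | $\mathcal P$ | $m$ |
|---|---|---|---|
| constant | independent of $x$ | $b+Wz$ | 1 |
| diagonal | diagonal | $b+Wz+W'(z\odot z)$ | 2 |
| full | any invertible matrix | all maps of degree at most 2 | 2 |

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_{\rm op}$ for the operator norm, and $D$ for the Jacobian. We choose linear coordinates in which $\Gamma=I$, and in which $S=I$ for the constant type. For $L\ge1$, the pair is **$L$-regular** if $f$ is $L$-Lipschitz and
$$|g(x)-g(x')|^2+|S(x)-S(x')|^2\le L^2|x-x'|^2,\qquad |S(x)|_{\rm op},\,|S(x)^{-1}|_{\rm op}\le L .$$
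For isotropic noise levels $\sigma_d,\sigma_e$, this reads $\mathrm{Lip}(f)\le L\sigma_d/\sigma_e$ and $\mathrm{Lip}(g)\le L\sigma_e/\sigma_d$ in the original coordinates. In particular, shrinking both noise levels together leaves $L$ unchanged. Throughout, $a\lesssim b$ means $a\le CL^Cb$ for an absolute constant $C$.

Let $\mu$ be a data distribution. Let $(X,Z)$ have the joint law $\pi=\mu q$, and let $\nu$ be the law of $Z$. For any law $P$, let $\Delta(P)$ be the infimum of $\mathrm{KL}(P\|G)$ over Gaussian laws $G$.

**Definition 2.1 (incompatibility and gap).** The *incompatibility* and the *gap* of the pair on $\mu$ are
$$\varepsilon:=\min_{\nu_0}\mathrm{KL}(\mu q\,\|\,\nu_0p)=\mathrm{KL}(\pi\,\|\,\nu p),\qquad 
\gamma:=\inf_{\psi}\frac{\mathbb E\operatorname{Var}(\psi(Z)\mid X)}{\operatorname{Var}\psi(Z)},$$
where $\nu_0$ ranges over priors and $\psi$ over non-constant functions in $L^2(\nu)$.

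We have $\varepsilon=0$ exactly when $p$ and $q$ are the conditionals of a joint with marginal $\mu$. For any prior, $\mathrm{KL}(\mu q\|\nu_0p)$ is the excess of the expected negative ELBO over the entropy of $\mu$. So $\varepsilon$ is the excess VAE loss under the best prior. We always assume $\varepsilon<\infty$.

The gap equals $1-\rho_*^2$, where $\rho_*$ is the maximal correlation of $X$ and $Z$. It is therefore symmetric in $X$ and $Z$, and $1/\gamma$ is the relaxation time of the Gibbs chain of $\pi$ [12].

The gap also quantifies determinacy. Reweight $\mu$ by $1+ta(x)$, with $a$ bounded and centered. To leading order in KL, the joint moves by $\frac{t^2}2\operatorname{Var}a(X)$, while its conditional law of $X$ given $Z$ moves by $\frac{t^2}2\mathbb E\operatorname{Var}(a(X)|Z)$. Thus $\gamma$ is the smallest fraction of such a change that the conditionals reveal. For mutually inverse Dirac conditionals, as in [2, Sec. 2.2], it is zero.

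### 2.1 Constant-Covariance Case

**Theorem 2.2 (rigidity, constant covariance).** For every $L$-regular pair of constant type and every $\mu$ with $\gamma>0$, there are a matrix $A_0$ and vectors $b,c$ such that
$$\mathbb E|f(Z)-A_0Z-b|^2+\mathbb E|g(X)-A_0^\top X-c|^2\;\lesssim\;\frac{\varepsilon}{\gamma^2}.\tag{1}$$
Moreover,
$$\Delta(\mu)\le\Delta(\pi)\;\lesssim\;\frac{\varepsilon}{\gamma^3}.\tag{2}$$

The proof is in Appx. C.3, and Example 4.1 shows that neither exponent can be lowered.

The argument has three stages. First, suppose that $f$ is curved on the Gaussians $q(\cdot|x)$. We then find a displacement of $X$ that lowers the reconstruction error and, to first order, preserves entropy. Since KL divergence cannot become negative, the curvature is bounded by $\varepsilon$. The displacement is a second difference of Ornstein–Uhlenbeck averages of $f$. This makes it Lipschitz with a dimension-free constant.

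Second, two applications of the gap join the local affine fits into one. Third, a displacement of $Z$ transfers the conclusion to the encoder, and hypercontractivity passes from the conditionals to the joint at the price of one more factor $1/\gamma$.

### 2.2 Learned-Covariance Case

In most VAEs the encoder also outputs its variances. Then (2) fails (Example 4.2), but the decoder remains rigid.

**Theorem 2.3 (rigidity of the decoder).** For every $L$-regular pair of any of the three types and every $\mu$ with $\gamma>0$, there is $P\in\mathcal P$ such that
$$\mathbb E|f(Z)-P(Z)|^2+\mathrm{KL}(\pi\,\|\,\nu p_P)\;\lesssim\;\frac{\varepsilon}{\gamma^{m+1}},\qquad p_P(\cdot|z):=\mathcal N(P(z),I).$$

The proof is in Appx. C.2. For a diagonal encoder, it says that a decoder of any depth can be replaced by $b+Wz+W'(z\odot z)$ at a loss of order $\varepsilon/\gamma^3$. The exponent is optimal (Example 4.2).

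The quadratic terms cannot be dropped (Example 4.3). This differs from the exact theory, in which normalizability forces $W'=0$ [9].

## 3 Generative Modeling using Gaussian Conditionals

### 3.1 The Cost of Fitting Non-Gaussian Data

Fix a law $\mu$ and $L\ge2$. Let $\varepsilon_n^*(\gamma)$ be the infimum of the incompatibility on $\mu^{\otimes n}$ over all $L$-regular pairs of constant type with gap at least $\gamma$. The latent dimension and both covariances are free, and the networks may mix the $n$ copies arbitrarily.

**Theorem 3.1 (cubic law).** Let $\mu\propto e^{-V}$ be non-Gaussian and satisfy a Poincaré inequality, with $\nabla V$ and $\nabla^2V$ Lipschitz. There are $c_1,c_2,\gamma_0>0$, depending only on $\mu$ and $L$, such that
$$c_1\,n\gamma^3\;\le\;\varepsilon_n^*(\gamma)\;\le\;c_2\,n\gamma^3\qquad\text{for all }n\ge1,\ 0<\gamma\le\gamma_0 .$$

See Appx. C.4 for the proof. When $\varepsilon/n$ is small, the least relaxation time that permits incompatibility $\varepsilon$ is therefore of order $(n/\varepsilon)^{1/3}$. Additive Gaussian conditionals can fit non-Gaussian data, but only by slowing their Gibbs chain at this rate. This gives a quantitative reason for the use of flow-based encoders in CyGen.

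### 3.2 Implications

**VAEs with a Gaussian prior.** Here the prior can take over the role of the gap, so that no mixing assumption is needed.

**Theorem 3.2 (Gaussian prior).** Consider an $L$-regular pair of constant type and a Gaussian prior $\nu_0$ with covariance at most $TI$, where $T\ge1$. Then for every $\mu$,
$$\Delta(\mu)\le\Delta(\pi)\lesssim T^3\,\mathrm{KL}(\mu q\,\|\,\nu_0p).$$

The proof is in Appx. C.5. For the standard prior and encoder variance $\sigma_e^2\le1$, we have $T=\sigma_e^{-2}$. The excess loss is then $\gtrsim\sigma_e^6\Delta(\mu)$ on every data distribution.

**Metropolis proposals.** Use the same kernel $\mathcal N(g(\cdot),\Gamma)$ for $p$ and $q$, and take $\nu_0=\mu$. Then $\mathrm{KL}(\mu q\|\mu p)$ is the stationary mean of minus the log Metropolis–Hastings ratio. If this mean stays bounded on $n$ copies of a non-Gaussian target, (2) gives $\gamma=O(n^{-1/3})$ for every $L$-regular drift. So the maximal correlation between the state and the proposal is $1-O(n^{-1/3})$, which is the Langevin scale of [14].

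**Causal direction.** Nonlinearity makes additive noise models identifiable [20]. Statistical guarantees assume a likelihood margin between the causal orders, and Bühlmann, Peters and Ernest [21, Remark 3] raise the issue of expressing this margin through the distance from linearity. For two vector-valued variables, (1) does so.

**Corollary 3.3.** Let $X$ have Poincaré constant $T$, and let $Z=g(X)+\eta$, where $g$ is $L$-Lipschitz and $\eta$ is independent standard Gaussian noise. Let $\pi'$ be any backward model with an $L$-Lipschitz regression function and Gaussian noise of covariance between $L^{-2}I$ and $L^2I$. Then
$$\mathrm{KL}(\pi\|\pi')\gtrsim(1+T)^{-2}\inf_{\ell\text{ affine}}\mathbb E|g(X)-\ell(X)|^2 .$$

*Proof.* After whitening the backward noise, the pair is $L^2$-regular and $X$ has Poincaré constant at most $L^2T$. Combine Lemma B.3(ii), inequality (1), and $\varepsilon\le\mathrm{KL}(\pi\|\pi')$. ∎

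## 4 Examples

Three examples show that the theory is sharp. They are verified in Appx. C.4 and C.6. Constants may depend on $V$, and distances between maps are measured in the coordinates of Sec. 2.

**Example 4.1 (Langevin pair).** For $\mu$ as in Theorem 3.1 and small $h>0$, let
$$q(\cdot|x)=\mathcal N\big(x-\tfrac h2\nabla V(x),hI\big),\qquad p(\cdot|z)=\mathcal N\big(z-\tfrac h2\nabla V(z),hI\big).$$
This pair is 2-regular, with $\varepsilon\le Ch^3$ and $\gamma\ge ch$. Both means have squared distance at least $ch$ from the affine maps, and $\Delta(\mu)>0$ is fixed. So the exponents in (1) and (2) are optimal.

**Example 4.2 (learned variance).** Let $d=k=1$, and let $V$ be $x^2/2$ plus a nonzero smooth function of compact support. Put $\alpha=-V'/3$ and
$$f=z+h\alpha,\quad \Gamma=h,\quad g=x+2h\alpha-h^2\big(2\alpha\alpha'+\tfrac12\alpha''\big),\quad S=\sqrt h\,\big(1+\tfrac h2\alpha'\big).$$
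On $\mu\propto e^{-V}$, this pair is 2-regular for small $h$, with $\varepsilon\le Ch^4$ and $\gamma\ge ch$. The decoder has squared distance at least $ch$ from the quadratic maps. So the exponent 3 in Theorem 2.3 is optimal, and (2) needs a constant covariance.

**Example 4.3 (quadratic terms survive).** Let $\chi$ clip its argument to $[-\frac12,\frac12]$. For small $\delta>0$, let
$$\pi(x,z)\propto\exp\!\big(-\tfrac12x^2-\tfrac12(1+\chi(\delta x))z^2\big),\qquad f(z)=-\tfrac\delta2\min\{z^2,(2\delta)^{-2}\},$$
with $q=\pi(\cdot|x)$ and $\Gamma=1$. Then $\gamma\ge c$ and $\varepsilon\le e^{-c/\delta^2}$, while $f$ has squared distance at least $c\delta^2$ from the affine maps.

## 5 Conclusions and Discussions

Gaussian conditionals with constant covariances cannot be at once nearly compatible, firmly determinate and far from linear. The trade-off is cubic, holds in every dimension, and is attained by Langevin steps. A learned encoder covariance enlarges the limiting decoders only from affine to quadratic.

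Our constants depend polynomially on $L$, and we have not optimized them. We do not know whether (2) holds for merely measurable networks with an absolute constant. Decoders with learned covariance and discrete decoders are not covered.

# Supplementary Materials

## A Background on Gaussian Measures

We write $\|a\|^2=\mathbb E|a|^2$, with functions of $x$ evaluated at $X$ and functions of $z$ at $Z$. Variances of tensors are summed over entries, so the gap inequality applies to them. We write $q_x=q(\cdot|x)$ and $Z=g(X)+S(X)\eta$, with $\eta$ standard Gaussian. We use the following standard facts.

**(F1) Transport** [18]. $W_2^2(P,\mathcal N(y,\Sigma))\le2|\Sigma|_{\rm op}\mathrm{KL}(P\|\mathcal N(y,\Sigma))$.

**(F2) Poincaré and log-Sobolev inequalities** [22]. A law has Poincaré constant $T$ if $\operatorname{Var}a\le T\,\mathbb E|Da|^2$ for all Lipschitz $a$. The law $\mathcal N(y,\Sigma)$ has constant $|\Sigma|_{\rm op}$. The property tensorizes, survives multiplication of the density by a factor bounded above and below, and implies finite moments of all orders. Moreover,
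$$\mathrm{KL}(P\|\mathcal N(y,hI))\le\tfrac h2\,\mathbb E_P\big|\nabla\log P(x)+(x-y)/h\big|^2 .$$

**(F3) Hermite calculus** [23]. The Mehler operator $F\mapsto\mathbb E_{\eta'}F(\rho\eta+\sqrt{1-\rho^2}\,\eta')$, with $\rho\in[0,1]^k$ acting coordinatewise, multiplies the Hermite polynomial of multi-index $\beta$ by $\prod_i\rho_i^{\beta_i}$. For a bounded Lipschitz matrix field $M$, and a smooth $R\in L^2$ with $DR\in L^1$, Gaussian integration by parts and the $L^2$ bound on the divergence give
$$\mathbb E\langle M,DR\rangle=\mathbb E[R\cdot(M\eta-\operatorname{div}M)]\le\big(\mathbb E|R|^2\big)^{1/2}\big(\mathbb E|M|^2+\mathbb E|DM|^2\big)^{1/2}.$$

**(F4) Hypercontractivity in entropy form** [24, 25]. Let $\pi_G$ be a nondegenerate Gaussian joint with marginals $\mu_G,\nu_G$ and canonical correlations at most $\rho$. Every joint $\pi$ with marginals $\mu,\nu$ satisfies
$$\mathrm{KL}(\mu\|\mu_G)+\mathrm{KL}(\nu\|\nu_G)\le(1+\rho)\,\mathrm{KL}(\pi\|\pi_G).$$

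Let $\pi_z$ be the law of $X$ given $Z=z$, and let $\bar f(z)$ be its mean. Then $\varepsilon=\mathbb E\,\mathrm{KL}(\pi_Z\|\mathcal N(f(Z),I))$. Since this is finite, $\pi$ and $\mu$ have densities. Applying (F1) given $Z$ yields a random vector $X^*$ with
$$X^*\mid Z\sim\mathcal N(f(Z),I),\qquad \|\bar f-f\|^2\le\|X-X^*\|^2\le2\varepsilon .\tag{3}$$
If $u=f-P\in L^2(\nu)$, expanding the square in the decoder density gives
$$\mathrm{KL}(\pi\|\nu p_P)=\varepsilon+\mathbb E[(\bar f-f)\cdot u]+\tfrac12\|u\|^2\le2\varepsilon+\|u\|^2 .\tag{4}$$

## B Lemmas

### B.1 Lemmas for the Local Estimate

**Lemma B.1.** Let $\delta=\mathrm{KL}(P\|\mathcal N(y,I))<\infty$. If $\phi:\mathbb R^d\to\mathbb R^d$ is Lipschitz, $t>0$ and $t\,\mathrm{Lip}(\phi)\le\frac12$, then
$$t\,\mathbb E_P[\operatorname{div}\phi-(x-y)\cdot\phi]\le\delta+t^2\,\mathbb E_P\big[|\phi|^2+|D\phi|^2\big].$$

*Proof.* The map $x\mapsto x+t\phi(x)$ is a bi-Lipschitz bijection. By change of variables, the image of $P$ has divergence
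$$\delta+\mathbb E_P\Big[t(x-y)\cdot\phi+\tfrac{t^2}2|\phi|^2-\log\det(I+tD\phi)\Big]\ge0$$
from $\mathcal N(y,I)$. If $|M|_{\rm op}\le\frac12$, then $|\operatorname{tr}M^j|\le2^{2-j}|M|^2$ for $j\ge2$. The series for the logarithm then gives $\log\det(I+M)\ge\operatorname{tr}M-|M|^2$. Take $M=tD\phi$. ∎

For $\rho\in[0,1]$ and measurable $u$ of polynomial growth, define
$$K^\rho_xu(z)=\mathbb E_{\eta'}\,u\big(\rho z+(1-\rho)g(x)+\sqrt{1-\rho^2}\,S(x)\eta'\big).$$
For the diagonal type we also allow $\rho\in\{0,1\}^k$, acting coordinatewise. In the variable $\eta=S(x)^{-1}(z-g(x))$ this is the Mehler operator, so it preserves $q_x$.

**Lemma B.2.** (i) The map $x\mapsto K_x^\rho f(z)$ is $L^2$-Lipschitz for each $z$.

(ii) At each point where $(g,S)$ is differentiable, $|D_xK^\rho_xu(z)|^2\le2L^4K^\rho_x(|u|^2)(z)$.

(iii) At such a point, each score $\partial_{x_i}\log q(\cdot|x)$ is a scalar polynomial of the form allowed in $\mathcal P$.

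*Proof.* For (i), use the same $\eta'$ at both values of $x$.

The score of $\mathcal N(y,RR^\top)$ in a direction $(\dot y,\dot R)$, evaluated at $y+R\eta'$, is
$$\eta'\cdot R^{-1}\dot y+\langle R^{-1}\dot R,\ \eta'\eta'^\top-I\rangle .$$
This gives (iii). Its second moment is at most $|R^{-1}\dot y|^2+2|R^{-1}\dot R|^2$.

For $\rho<1$, take $y=\rho z+(1-\rho)g(x)$ and $R=\sqrt{1-\rho^2}S(x)$, and move $x$ in a unit direction. The second moment is then at most $2L^4$. Cauchy–Schwarz proves (ii) for each component of $u$, and we sum over components. Coordinates with $\rho_i=1$ are held fixed and contribute no score. ∎

### B.2 Lemmas for the Passage from Local to Global

**Lemma B.3.** (i) If $\gamma>0$, then $\nu$ has Poincaré constant $L^2/\gamma$, $Z$ has all moments, and $\|X\|<\infty$.

(ii) If $\mu$ has Poincaré constant $T$, then $\gamma\ge1/(1+2L^4T)$.

*Proof.* (i) By (F2), $\gamma\operatorname{Var}\psi(Z)\le\mathbb E\operatorname{Var}(\psi|X)\le L^2\|D\psi\|^2$ for bounded Lipschitz $\psi$. Truncation removes the boundedness. The moment bounds follow from (F2) and (3).

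(ii) For bounded $\psi$, let $a(x)=K_x^0\psi$. At a given point $x_0$, Lemma B.2(ii) with $u=\psi-a(x_0)$ gives $|Da(x_0)|^2\le2L^4\operatorname{Var}(\psi|X=x_0)$. Hence $\operatorname{Var}a(X)\le2L^4T\,\mathbb E\operatorname{Var}(\psi|X)$. Conclude by the law of total variance and the density of bounded functions in $L^2(\nu)$. ∎

**Lemma B.4.** Let $a$ be a tensor-valued function and $\omega$ a real function on $\mathbb R^d$. Suppose both have Lipschitz constant $\lesssim1$, and $|Da|\le\omega$ almost everywhere. If $\gamma>0$, then
$$\operatorname{Var}a(X)\lesssim(\|\omega\|^2+\varepsilon)/\gamma .$$

*Proof.* Use in turn the gap, (3), the Poincaré inequality for $X^*$ given $Z$, and (3) again:
$$\gamma\operatorname{Var}a(X)\le\mathbb E\operatorname{Var}(a(X)|Z)\lesssim\mathbb E\operatorname{Var}(a(X^*)|Z)+\varepsilon\le\mathbb E\,\omega(X^*)^2+\varepsilon\lesssim\|\omega\|^2+\varepsilon .\qquad∎$$

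Define the local residual and the averaged derivatives by
$$r(x)=\operatorname{dist}_{L^2(q_x)}(f,\mathcal P),\qquad J_ju(x)=D_y^j\,\mathbb E\,u(y+S(x)\eta)\Big|_{y=g(x)} .$$

**Lemma B.5.** Let $u$ have polynomial growth.

(i) For $1\le j\le4$, $|J_ju(x)|$ is comparable, up to factors $\lesssim1$, to the $L^2$ norm of the degree-$j$ Hermite part of $\eta\mapsto u(g(x)+S(x)\eta)$.

(ii) $|D_xJ_ju|\lesssim|J_{j+1}u|+|J_{j+2}u|$ almost everywhere.

(iii) For $j=1,2$ and $e\in\mathbb R^k$, we have $|J_jf(x)[e,\cdot]|\lesssim|e|$.

(iv) The functions $r$, $J_1f$ and $J_2f$ have Lipschitz constant $\lesssim1$.

*Proof.* (i) The Hermite part has squared norm $|J_ju\circ S^{\otimes j}|^2/j!$, and $S,S^{-1}$ have operator norm at most $L$.

(ii) Differentiating a Gaussian expectation in its mean and covariance gives
$$\partial_wJ_ju=J_{j+1}u[\partial_wg]+J_{j+2}u[(\partial_wS)S^\top].\tag{5}$$
The linear maps $w\mapsto\partial_wg$ and $w\mapsto(\partial_wS)S^\top$ have operator norms at most $L$ and $L^2$.

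(iii) We have $J_jf[e,\cdot]=J_{j-1}(\partial_ef)$ and $|\partial_ef|\le L|e|$. The claim is immediate for $j=1$ and follows from (i) for $j=2$.

(iv) Let $F_x(\eta)=f(g(x)+S(x)\eta)$. Then $\mathbb E|F_x-F_{x'}|^2\le L^4|x-x'|^2$. The class $\mathcal P$ is invariant under the substitution $z=g(x)+S(x)\eta$, so $r(x)$ is the distance from $F_x$ to a fixed subspace. Hence $r$ is $L^2$-Lipschitz.

For $j=1,2$, the Hermite coefficient $J_jf\circ S^{\otimes j}$ of $F_x$ likewise has Lipschitz constant $\lesssim1$. Its derivative in direction $w$ is $(\partial_wJ_jf)\circ S^{\otimes j}$ plus $j$ terms with $\partial_wS$ in one slot. Applying (iii) to each column of $\partial_wS$ bounds these terms by $\lesssim|\partial_wS|\le L|w|$. Hence $|\partial_wJ_jf|\lesssim|w|$. ∎

## C Proofs

### C.1 The Local Estimate

**Proposition C.1.** Every $L$-regular pair satisfies $\|r\|^2\lesssim\varepsilon$.

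*Proof.* **The test field.** Define an operator $\Lambda_x$ according to the type:
$$\begin{aligned}
\text{constant:}&\quad K_x^1-2K_x^{1/2}+K_x^0,\\
\text{full:}&\quad K_x^1-3K_x^{2/3}+3K_x^{1/3}-K_x^0,\\
\text{diagonal:}&\quad \big(K_x^1-3K_x^{2/3}+3K_x^{1/3}-K_x^0\big)+\big(K_x^1-2\,\mathbb E_\rho K_x^\rho+K_x^0\big),
\end{aligned}$$
where $\rho$ is uniform on $\{0,1\}^k$.

Let $\lambda_s(j)$ be the probability that $j$ independent uniform balls occupy all of $s$ boxes. By (F3) and inclusion–exclusion, $\Lambda_x$ multiplies a Hermite polynomial of degree $j$ that involves $i$ variables by $\lambda_2(j)$, $\lambda_3(j)$ and $\lambda_3(j)+\lambda_2(i)$ respectively. Each multiplier is zero on the Hermite polynomials spanning $\mathcal P$, and lies in $[\frac29,2]$ on all others.

Put $\phi(x,z)=\Lambda_xf(z)$. Under $q_x$ we then have
$$\phi(x,\cdot)\perp\mathcal P,\qquad\mathbb E_{q_x}[f\cdot\phi]\ge\tfrac29r(x)^2,\qquad\mathbb E_{q_x}|\phi|^2\le4r(x)^2.\tag{6}$$
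By Lemma B.2(i), $\phi$ is $12L^2$-Lipschitz in $x$.

**Its derivative.** Fix a point $x_0$ where $(g,S)$ is differentiable; $\mu$-almost every point qualifies. Let $P_0\in\mathcal P$ be closest to $f$ in $L^2(q_{x_0})$. Since $\Lambda_xP_0=0$ for every $x$, we have $\phi=\Lambda_x(f-P_0)$. Lemma B.2(ii) and the invariance of $q_{x_0}$ give
$$\mathbb E_{q_{x_0}}|D_x\phi(x_0,\cdot)|^2\lesssim r(x_0)^2.\tag{7}$$

Next, differentiate the identity $\int\phi(x,z)q(z|x)\,dz=0$ at $x_0$. This is legitimate because $\phi$ is Lipschitz in $x$ and grows linearly in $z$. The term containing the score vanishes by (6) and Lemma B.2(iii). Hence
$$\mathbb E_{q_{x_0}}\operatorname{div}_x\phi(x_0,\cdot)=0.\tag{8}$$

**Conclusion.** Apply Lemma B.1 with $P=\pi_z$, $y=f(z)$ and the field $\phi(\cdot,z)$, and average over $z\sim\nu$. All terms are integrable, because $r^2\le kL^4$ and $\|X-f(Z)\|<\infty$. Evaluate them by conditioning on $X$. By (6)–(8), for $0<t\le1/(24L^2)$,
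$$\tfrac29\,t\,\|r\|^2\le\varepsilon+CL^Ct^2\|r\|^2 .$$
Take $t$ to be the smaller of $1/(24L^2)$ and $1/(9CL^C)$. ∎

### C.2 Proof of Theorem 2.3

**Second derivatives.** Let $H=J_2f$. Lemma B.5 gives $|DH|\lesssim|J_3f|+|J_4f|\lesssim r$. Lemma B.4 and Proposition C.1 then yield $\operatorname{Var}H(X)\lesssim\varepsilon/\gamma$.

Let $\Pi$ be the orthogonal projection onto the Hessians of maps in $\mathcal P$. It is zero for the constant type, keeps the diagonal for the diagonal type, and is the identity for the full type. Put $H_0=\Pi\,\mathbb EH(X)$. Subtracting an element of $\mathcal P$ from $f$ does not change $H-\Pi H$, so $|H-\Pi H|\lesssim r$ by Lemma B.5(i). In all three types we obtain
$$\|H-H_0\|^2\lesssim\varepsilon/\gamma^{m-1}.\tag{9}$$

We also have $|H_0[e,\cdot]|\lesssim|e|$. For the full type this is Lemma B.5(iii), averaged over $X$. For the diagonal type, $|H_0[e,\cdot]|^2=\sum_ie_i^2|(H_0)_{ii}|^2$, and that lemma gives $|(H_0)_{ii}|\lesssim1$.

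**First derivatives.** Let $\tilde f=f-\frac12H_0[z,z]$ and
$$A(x)=J_1\tilde f(x)=J_1f(x)-H_0[g(x),\cdot].$$
This function has Lipschitz constant $\lesssim1$. Lemma B.5 gives $|DA|\lesssim|H-H_0|+r$, and the right side also has Lipschitz constant $\lesssim1$. With $A_0=\mathbb EA(X)$, Lemma B.4 and (9) give
$$\|A-A_0\|^2\lesssim\varepsilon/\gamma^m.\tag{10}$$

**Values.** Let $u=\tilde f-A_0z-b$, with $b$ chosen so that $\mathbb Eu(Z)=0$. By Lemma B.3(i), $u\in L^2(\nu)$. Splitting its Hermite expansion under $q_x$ into degrees one, two and higher gives
$$\operatorname{Var}(u(Z)|X=x)\lesssim|A(x)-A_0|^2+|H(x)-H_0|^2+r(x)^2 .$$
By (9), (10) and the definition of the gap, $\|u\|^2\lesssim\varepsilon/\gamma^{m+1}$. Since $P=f-u\in\mathcal P$, inequality (4) finishes the proof. ∎

### C.3 Proof of Theorem 2.2

We continue from Appx. C.2 with $m=1$ and $H_0=0$. Here $A(x)=\mathbb E_{q_x}Df$, so $|A_0|_{\rm op}\le L$. With $P(z)=A_0z+b$ and $\varepsilon_1=\mathrm{KL}(\pi\|\nu p_P)$, we know that
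$$\|A-A_0\|^2\lesssim\varepsilon/\gamma,\qquad\|f-P\|^2+\|\bar f-P\|^2+\varepsilon_1\lesssim\varepsilon/\gamma^2.\tag{11}$$

Let $v(x)=g(x)-A_0^\top x-c$, with $c$ chosen so that $\mathbb Ev(X)=0$. This map is $2L$-Lipschitz and square integrable. Let $\bar g(z)$ and $\bar v(z)$ be the conditional means of $g(X)$ and $v(X)$ given $Z=z$. Since $\pi_z(dx)\propto e^{z\cdot g(x)-|g(x)|^2/2}\mu(dx)$, the functions $\bar f$ and $\nu$ are smooth, and
$$D\bar f(z)=\operatorname{Cov}(X,g(X)\mid z),\qquad\nabla\log\nu(z)=\bar g(z)-z,\qquad\nabla^2\log\nu\succeq-I.\tag{12}$$

**Step 1: reduce $v$ to $\bar v$.** The shear $(x,z)\mapsto(x,z-tv(x))$ preserves Lebesgue measure. The image of $\pi$ has nonnegative divergence from $\nu p_P$, so
$$0\le\varepsilon_1+\mathbb E\log\frac{\nu(Z)}{\nu(Z-tv)}+t\,\mathbb E[(X-P(Z))\cdot A_0v]+\tfrac{t^2}2\|A_0v\|^2 .$$
By (12), the logarithm is at most $t\,v\cdot(\bar g-Z)+\frac{t^2}2|v|^2$. Since $\mathbb E[v\cdot\eta]=0$,
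$$\mathbb E[v\cdot(\bar g-Z)]=\mathbb E[v\cdot(\bar g-g)]=\mathbb E[A_0v\cdot(\bar f-X)]+\|\bar v\|^2-\|v\|^2 .$$
Combining these gives
$$t\|v\|^2\le\varepsilon_1+t\|\bar v\|^2+tL\|v\|\,\|\bar f-P\|+t^2L^2\|v\|^2 .$$
Take $t=1/(2L^2)$ and use (11):
$$\|v\|^2\lesssim\varepsilon/\gamma^2+\|\bar v\|^2.\tag{13}$$

**Step 2: reduce $\bar v$ to a slope.** Let $G(y)=\mathbb Eg(y+\xi)$, with $\xi\sim\mathcal N(0,I_d)$, and put
$$B(z)=DG(f(z))^\top=\operatorname{Cov}(X^*,g(X^*)\mid z),\qquad M=B-A_0 .$$
The field $M$ is Lipschitz, and $|M|_{\rm op}\le2L$. The function
$$w(z)=\mathbb E[v(X^*)\mid z]=G(f(z))-A_0^\top f(z)-c$$
has Jacobian $M^\top Df$. By Lemma B.3(i), $\operatorname{Var}w(Z)\lesssim\|M\|^2/\gamma$. Also $\|\bar v-w\|^2\lesssim\varepsilon$ by (3), and $\mathbb E\bar v=0$. Hence
$$\|\bar v\|^2\lesssim\|M\|^2/\gamma+\varepsilon.\tag{14}$$

**Step 3: bound the slope.** Write
$$\|M\|^2=\mathbb E\langle M,B-D\bar f\rangle+\mathbb E\langle M,D\bar f-A(X)\rangle+\mathbb E\langle M,A(X)-A_0\rangle .\tag{15}$$
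The third term is $\lesssim\|M\|\sqrt{\varepsilon/\gamma}$ by (11).

For the first term, condition on $Z$. Let $U,U^*,Y,Y^*$ be the conditionally centered versions of $X,X^*,g(X),g(X^*)$. Then
$$U^\top MY-U^{*\top}MY^*=(U-U^*)^\top MY^*+U^{*\top}M(Y-Y^*)+(U-U^*)^\top M(Y-Y^*).$$
Given $Z$, the covariance of $U^*$ is $I$, and that of $Y^*$ is at most $L^2I$ by (F2). So $\|M^\top U^*\|=\|M\|$ and $\|MY^*\|\le L\|M\|$. By (3), $\|U-U^*\|+\|Y-Y^*\|\lesssim\sqrt\varepsilon$. Using $|M|_{\rm op}\le2L$ for the last product, the first term of (15) is $\lesssim\sqrt\varepsilon\,\|M\|+\varepsilon$.

For the second term, let $\ell_x$ be the affine map closest to $f$ in $L^2(q_x)$. Its slope is $A(x)$. Proposition C.1 and (3) give $\|\bar f(Z)-\ell_X(Z)\|\lesssim\sqrt\varepsilon$, and $D\bar f$ is integrable by (12). Applying (F3) given $X=x$, with $R=\bar f-\ell_x$, bounds this term by $\lesssim\sqrt\varepsilon\,(\|M\|+\|DM\|)$.

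Now $D^2G(y)=\mathbb E[v(y+\xi)\otimes(\xi\xi^\top-I)]$, so Bessel's inequality gives $|D^2G(y)|^2\le2\,\mathbb E|v(y+\xi)|^2$. Therefore
$$\|DM\|^2\le2L^2\,\mathbb E|v(X^*)|^2\lesssim\|v\|^2+\varepsilon .$$
Insert the three bounds in (15) and absorb the terms containing $\|M\|$:
$$\|M\|^2\lesssim\varepsilon/\gamma+\sqrt\varepsilon\,\|v\|.\tag{16}$$

Inequalities (13), (14) and (16) give $\|v\|^2\lesssim\varepsilon/\gamma^2+\|v\|\sqrt\varepsilon/\gamma$. Hence $\|v\|^2\lesssim\varepsilon/\gamma^2$, which together with (11) proves (1).

**Step 4: pass to the joint.** Let $\pi_G$ be the Gaussian with the mean and covariance of $\pi$, so that $\Delta(\pi)=\mathrm{KL}(\pi\|\pi_G)$. It is nondegenerate because $\pi$ has a density. Its canonical correlations are correlations of linear functions under $\pi$, so they are at most $\rho_*=\sqrt{1-\gamma}$.

Among Gaussian conditionals with affine mean and constant covariance, those of $\pi_G$ maximize the expected log-likelihood under $\pi$. Indeed, this log-likelihood is a quadratic polynomial, so it has the same expectation under $\pi$ and $\pi_G$. Comparing with $p_P$ and with $\mathcal N(A_0^\top x+c,I)$, the chain rule gives
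$$\Delta(\pi)\le\mathrm{KL}(\nu\|\nu_G)+\varepsilon_1,\qquad\Delta(\pi)\le\mathrm{KL}(\mu\|\mu_G)+\tfrac12\|v\|^2 .$$
The first bound is finite, since $\nu$ has a bounded density and finite variance. Add the two bounds and apply (F4):
$$(1-\rho_*)\Delta(\pi)\le\varepsilon_1+\tfrac12\|v\|^2\lesssim\varepsilon/\gamma^2 .$$
Finally, $1-\rho_*\ge\gamma/2$, and $\Delta(\mu)\le\Delta(\pi)$ by data processing. This proves (2). ∎

### C.4 Proof of Theorem 3.1 and Example 4.1

**Lower bound.** The quantity $\Delta$ is invariant under invertible linear maps, and $\Delta(\mu^{\otimes n})=n\Delta(\mu)>0$. Apply (2).

**Upper bound.** Take the pair of Example 4.1. After dividing $x$ and $z$ by $\sqrt h$, it is 2-regular for small $h$. If $\mu$ has Poincaré constant $T$, the rescaled law has constant $T/h$. Lemma B.3(ii) then bounds the gap below by $h/(h+32T)$.

In the original coordinates, $z=x-\frac h2\nabla V(x)+\sqrt h\,\eta$, and direct differentiation gives
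$$\nabla_x\log\pi(x,z)+\frac{x-f(z)}h=\tfrac12\Big(\nabla V(z)-\nabla V(x)-\sqrt h\,\nabla^2V(x)\eta\Big).$$
By Taylor's theorem, the right side has norm at most $C(h|\nabla V(x)|+|z-x|^2)$. Its mean square is $O(h^2)$, since $\mu$ has all moments. The log-Sobolev inequality (F2), applied to each $\pi_z$, gives $\varepsilon\le Ch^3$.

The product of $n$ such pairs has the same regularity, the same bound on the gap, and incompatibility at most $Cnh^3$. Choosing $h=33T\gamma$, with $\gamma_0$ small enough, proves the theorem.

Finally, the rescaled means have squared distance $\frac h4\inf_\ell\mathbb E|\nabla V-\ell|^2$ from the affine maps $\ell$, with the expectation under $\mu$ for $g$ and under $\nu$ for $f$. This is at least $ch$, because $\nabla V$ is not affine and $\nu\to\mu$ with all moments as $h\to0$. ∎

### C.5 Proof of Theorem 3.2

Let $\mathcal E=\mathrm{KL}(\pi\|\nu_0p)=\varepsilon+\mathrm{KL}(\nu\|\nu_0)$, which we may assume finite. Let $\tilde X$ follow the data marginal of $\nu_0p$. As a Lipschitz image of a Gaussian, it has Poincaré constant at most $1+L^2T$. By (F1) for $\nu_0$ and by (3), it can be coupled with $X$ so that $\|X-\tilde X\|^2\lesssim T\mathcal E$. For $a$ and $\omega$ as in Lemma B.4, this gives
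$$\operatorname{Var}a(X)\lesssim T\,\mathbb E\,\omega(\tilde X)^2+T\mathcal E\lesssim T\|\omega\|^2+T^2\mathcal E.\tag{17}$$

Apply (17) to $A=J_1f$, for which $|DA|\lesssim r$. With $A_0=\mathbb EA(X)$, Proposition C.1 gives $\|A-A_0\|^2\lesssim T^2\mathcal E$.

Next apply (17) to $a=J_0f-A_0g$. Its Jacobian is $(A-A_0)Dg$ by (5), so we may take $\omega=L|A-A_0|$. We obtain $\operatorname{Var}a(X)\lesssim T^3\mathcal E$. By the law of total variance,
$$\operatorname{Var}\big(f(Z)-A_0Z\big)=\operatorname{Var}a(X)+\|A-A_0\|^2+\|r\|^2\lesssim T^3\mathcal E .$$
For a suitable affine $P$, inequality (4) now gives $\mathrm{KL}(\pi\|\nu_0p_P)\lesssim T^3\mathcal E$. The joint $\nu_0p_P$ is Gaussian. ∎

### C.6 Verification of Examples 4.2 and 4.3

**Example 4.2.** The function $\alpha'$ is bounded and $\alpha''$ has compact support. So the pair, rescaled by $\sqrt h$, is 2-regular for small $h$. Fact (F2) and Lemma B.3(ii) give $\gamma\ge ch$. With $z=g+S\eta$,
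$$\partial_x\log\pi+\frac{x-f(z)}h=\Big[3\alpha+\Big(\frac{g'}S-\frac Sh\Big)\eta+\frac{S'}S(\eta^2-1)-\frac{g-x}h\Big]-\alpha(z),$$
where functions without an argument are evaluated at $x$. Both the bracket and $\alpha(z)$ equal
$$\alpha+\sqrt h\,\alpha'\eta+h\big(2\alpha\alpha'+\tfrac12\alpha''\eta^2\big)+O(h^{3/2}),$$
with remainders polynomially bounded in $(x,\eta)$. The log-Sobolev inequality gives $\varepsilon\le Ch^4$.

The rescaled decoder has squared distance $h\operatorname{dist}^2_{L^2(\nu)}(\alpha,\mathcal P)$ from $\mathcal P$. This is at least $ch$, since $\alpha$ is not a polynomial and $\nu\to\mu$ with all moments.

**Example 4.3.** Here $g=0$ and $S=(1+\chi(\delta x))^{-1/2}$, so the pair is 2-regular. The density of $\mu$ is a standard Gaussian density times a factor bounded above and below, uniformly in $\delta$. Hence $\gamma\ge c$ by (F2) and Lemma B.3(ii).

The function $\partial_x\log\pi+x-f(z)$ vanishes when $|x|,|z|<1/(2\delta)$, and is at most $\delta z^2$ in absolute value elsewhere. Gaussian tails and the log-Sobolev inequality give $\varepsilon\le e^{-c/\delta^2}$. As $\delta\to0$, we have $f/\delta\to-z^2/2$ and $\nu\to\mathcal N(0,1)$ with all moments, which gives the distance bound. ∎
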